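# Hardness of Eliminating Braess' Paradoxes by Static Pricing in Coupled Power and Transportation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electric vehicles tie road traffic to power dispatch, so widening a road can raise the cost of either system. Mou and Qin proposed removing these Braess' paradoxes with static charging prices, found by solving a convex program in each of possibly exponentially many critical regions. We determine how far this search can be improved. For acyclic road networks with one destination, $n_\mathrm R$ linearly independent routes and strictly convex system costs, $2^{n_\mathrm R}$ convex problems suffice on any grid. Under the Strong Exponential Time Hypothesis (SETH), the base 2 is optimal, already for identical parallel roads on a meshed grid. On such systems it is strongly NP-complete to decide whether any paradox-free price keeps more than one route in use.

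With uncapped prices, pricing out all routes but the best one is paradox-free and approximates the least paradox-free travel cost within a factor $n_\mathrm R$. We prove that the factor $n_\mathrm R-n_\mathrm R^{\varepsilon}$ is NP-hard. For each factor $\gamma n_\mathrm R$ with $0<\gamma<1$, we find the optimal exponential running time under SETH. The factor $n_\mathrm R/12$ remains NP-hard on fully congested star grids. All results concern exact elimination of the paradoxes for infinitesimal expansions.

## I. Introduction

An electric vehicle (EV) driver who chooses a route also chooses where to draw power. A road project therefore moves electrical load, and a transmission project can move traffic. Mou and Qin [1] showed that an expansion of either network can then increase the operating cost of either network. This generalizes the classical Braess' paradox (BP) [2].

One remedy in [1] addresses all types of BP at once: post a *static* charging price on every route. Once the unused routes and congested lines are specified, the prices that remove all BPs form a convex set [1, Theorem 4]. The method searches through these specifications, called *critical regions*. It stopped after a few regions in the reported experiments, but its worst-case exponential cost was left unresolved [1, Remark 4].

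A large number of regions does not show that a problem is hard. There might be a single convex formulation, a better search, or a good approximation. We therefore ask: *Can the enumeration be avoided? If not, how good a paradox-free price can be found in less time?*

### A. Contributions and Paper Organization

We use the model of [1] with $n_\mathrm R$ routes. The upper bounds need assumptions B1 and B2 of Section II. The lower bounds use only parallel roads, which have no classical BP [3].

*1) Characterization and algorithms.* A static price prevents road expansions from harming the grid exactly when all chargers in use have the same locational marginal price (Theorem 1). Consequently, line congestion patterns need not be enumerated, and $2^{n_\mathrm R}$ convex problems suffice (Theorem 2). Unconditionally, at least $2^{n_\mathrm R-1}/n_\mathrm R$ convex sets can be needed to describe the paradox-free prices (Proposition 1).

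*2) Hardness in each congestion regime.* With box constraints on prices, mitigation is NP-complete on uncongested grids (Proposition 3) and on fully congested radial grids (Theorem 3). On general grids it is strongly NP-complete, and the base 2 is optimal under SETH (Theorem 4).

*3) The trade-off between time and travel cost.* Suppose prices are uncapped, and let $h_2$ be the binary entropy function. Approximating the least paradox-free travel cost within a factor $\gamma n_\mathrm R$ takes time $2^{h(\gamma)n_\mathrm R}$, up to polynomial factors, where
$$h(\gamma)\triangleq\begin{cases}1,&0<\gamma\le 1/2,\\ h_2(\gamma),&1/2\le\gamma<1.\end{cases}$$
Under SETH this exponent is optimal for every $\gamma$ (Theorems 2 and 4). Thus the factor $n_\mathrm R$ is trivial, while the factor $n_\mathrm R/2$ already requires the exponent of full enumeration.

Section II gives the model, and Section III gives two simple examples. Section IV contains the characterization and algorithms, and Section V contains the lower bounds. Section VI concludes. Complete proofs are in the appendices.

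### B. Related Literature

*1) Hardness of avoiding the classical BP.* Roughgarden [4] proved that, unless P = NP, no polynomial algorithm for deleting harmful links has a better guarantee than deleting none. Cole, Dodis and Roughgarden [5] proved an analogue for taxes. These results are the model for our statement that a trivial algorithm is essentially optimal. For affine costs their thresholds are constants. Ours is linear in $n_\mathrm R$ and holds on parallel roads.

*2) Complexity of pricing.* Hoefer, Olbrich and Skopalik [6] showed that optimally taxing a given subset of links with linear latencies is NP-hard with two commodities, but polynomial on parallel links. Griesbach et al. [7] showed that an equilibrium can pass through exponentially many states as one price varies. Aminikalibar et al. [8] note that joint charger placement and pricing is NP-hard because it contains facility location. These problems do not constrain the signs of capacity derivatives. We know of no earlier lower bound for the mitigation problem of [1].

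*3) Techniques.* The sensitivity formulas in Appendix A are from [1]. The midpoint argument in Proposition 1 follows Lubin, Vielma and Zadik [9]. Our grid construction uses Kron reduction [10]. Encoding a covering problem as the search for a sparse vector is standard [11], and Lemma 3 adapts the block encoding of Cygan et al. [12].

## II. Model

**Notation:** We write $[n]=\{1,\dots,n\}$ and use $\mathbf e_i$ for a unit vector. A subscript $S$ restricts route indices to $S$. Inputs are rational, and "poly" denotes a polynomial in the input length.

### A. Coupled System Model

One unit of EV traffic uses $n_\mathrm R$ listed routes with link-route incidence matrix $\mathbf A$. A flow $\mathbf x$ is *admissible* if $\mathbf x\ge\mathbf 0$ and $\mathbf 1^\top\mathbf x=1$. Link $\ell$ has travel cost $\alpha_\ell(\mathbf A\mathbf x)_\ell+\beta_\ell$, with $\beta_\ell\ge0$. Expanding the link decreases $\alpha_\ell$. Put $\mathbf G=\mathbf A^\top\mathrm{diag}(\boldsymbol\alpha)\mathbf A$ and $\mathbf b=\mathbf A^\top\boldsymbol\beta$. The total travel cost is
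$$\Phi_\mathrm T(\mathbf x)=\mathbf x^\top\mathbf G\mathbf x+\mathbf b^\top\mathbf x .$$

Route $r$ charges at bus $i_r$, which creates the load $\mathbf d(\mathbf x)=\rho\sum_r x_r\mathbf e_{i_r}$ with $\rho>0$. The grid is specified by its line susceptances, which determine the DC shift factor matrix $\mathbf H$, and by limits $\bar{\mathbf f}>\mathbf 0$. The economic dispatch cost is
$$\Phi_\mathrm P(\mathbf x)=\min_{\mathbf g}\left\{\tfrac12\mathbf g^\top\mathbf Q\mathbf g+\boldsymbol\mu^\top\mathbf g:\ \mathbf 1^\top(\mathbf g-\mathbf d(\mathbf x))=0,\ \mathbf H(\mathbf g-\mathbf d(\mathbf x))\le\bar{\mathbf f}\right\},\tag{1}$$
where $\mathbf Q$ is diagonal. We use (1) for all $\mathbf x\in\mathbb R^{n_\mathrm R}$. The locational marginal prices (LMPs) are $\boldsymbol\lambda=\mathbf Q\mathbf g^\star+\boldsymbol\mu$, and the coupled cost is $\Phi_\mathrm C=\Phi_\mathrm T+\Phi_\mathrm P$.

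We assume throughout:

- **B1.** $\boldsymbol\alpha>\mathbf 0$, $\mathbf Q\succ0$, and $\mathbf A$ has full column rank.
- **B2.** Some $\boldsymbol\omega>\mathbf 0$ satisfies $\boldsymbol\omega^\top\mathbf A=\mathbf 1^\top$.

B1 is the nondegeneracy used in the proof of [1, Theorem 4]. B2 says that all routes have equal length under some positive link lengths. It holds in every acyclic network with one destination: take differences of a topological numbering and rescale.

A *parallel system* has $\mathbf A=\mathbf I$ and $\boldsymbol\beta=\mathbf 0$. For such a system we write $W(S)=\sum_{r\in S}1/\alpha_r$. Its roads are *identical* if $\boldsymbol\alpha=\mathbf 1$. All our constructions are parallel systems with $\rho=1$ that satisfy B1 and B2.

### B. Static Pricing and Braess' Paradoxes

A static price $\boldsymbol\Pi\in\mathbb R^{n_\mathrm R}$ induces the unique admissible $\mathbf x=\mathbf x(\boldsymbol\Pi)$ such that, for some $\nu$,
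$$(\mathbf G\mathbf x+\mathbf b+\boldsymbol\Pi)_r\ge\nu\ \text{ for all }r,\qquad\text{with equality if }x_r>0.\tag{2}$$
Its *active set* is $S=\{r:x_r>0\}$. As in the mitigation program of [1], derivatives in $\alpha_\ell$ are obtained from the equalities in (2) with $S$ fixed.

**Definition 1 (BP-Free Price).** *Type T-T BP* occurs if $\partial\Phi_\mathrm T/\partial\alpha_\ell<0$ for some link $\ell$. *Type T-P BP* occurs if $\partial\Phi_\mathrm P/\partial\alpha_\ell<0$ for some $\ell$. A price is *BP-free* if neither occurs.

Line expansions cause no BP under static prices [1, Corollary 2], so a BP-free price removes every type.

**Remark 1 (Ties).** In a parallel system, $x_r=\max(0,\nu-\Pi_r)/\alpha_r$. Expanding a road does not increase $\nu$, so a small expansion leaves $S$ unchanged, even if an unused route is tied in (2). The derivatives in our lower bounds are therefore the actual one-sided effects of expansion.

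### C. Mitigation Problems

**Definition 2 (Mitigation).** Given a system, a polyhedron $\mathcal P$ and an optional revenue floor $\theta$, the problem MITIGATION asks whether some BP-free $\boldsymbol\Pi\in\mathcal P$ satisfies $\boldsymbol\Pi^\top\mathbf x(\boldsymbol\Pi)\ge\theta$.

This is the problem that the search in [1] solves. None of our lower bounds uses the revenue floor.

**Definition 3 (Approximation).** An algorithm *achieves factor* $\varrho$ if it returns a BP-free $\boldsymbol\Pi\ge\mathbf 0$ whose travel cost $\Phi_\mathrm T$ is at most $\varrho$ times that of every BP-free nonnegative price.

SETH [13] asserts that for each $c<1$ there is a $d$ such that $d$-SAT on $v$ variables cannot be decided in time $2^{cv}\,\mathrm{poly}$.

## III. Static Pricing in Simple Coupled Systems

On identical parallel roads, Theorem 1 below reduces to two rules:

- Type T-T BP is absent if and only if $\max_r x_r\le 2/|S|$.
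- Type T-P BP is absent if and only if all active routes charge at the same LMP.

### A. A Single Bus

With one bus, only the first rule matters. It already prevents the convexity result of [1] from holding globally.

**Proposition 1 (Exponentially Many Convex Pieces).** *For $n_\mathrm R\ge5$ identical parallel roads and one bus, the BP-free prices in $[0,1]^{n_\mathrm R}$ are not a union of fewer than $2^{n_\mathrm R-1}/n_\mathrm R$ convex sets.*

Averaging two BP-free flows can enlarge the active set without reducing the largest flow, which breaks the first rule.

### B. Two Buses

Let route 1 charge at bus 1 and all other routes at bus 2. Take $\mathbf Q=\mathbf I$, $\boldsymbol\mu=(0,1)$ and a line limit of $2/5$. The unconstrained dispatch $\mathbf g=(1,0)$ is feasible exactly when $x_1\ge3/5$. Otherwise $\lambda_1<1<\lambda_2$.

A BP-free price that uses both buses must therefore have $3/5\le x_1\le 2/|S|$. It keeps at most three routes in use, however many are available.

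This is the main mechanism behind our lower bounds. Avoiding type T-P BP confines the flow to a polyhedron determined by the grid. Avoiding type T-T BP then requires a *sparse* point of that polyhedron.

## IV. Necessary and Sufficient Conditions

### A. Characterization of BP-Free Prices

For a nonempty route set $S$, define
$$\mathbf u=\frac{\mathbf G_S^{-1}\mathbf 1}{\mathbf 1^\top\mathbf G_S^{-1}\mathbf 1},\qquad \mathbf N=\mathbf G_S^{-1}-\frac{\mathbf G_S^{-1}\mathbf 1\mathbf 1^\top\mathbf G_S^{-1}}{\mathbf 1^\top\mathbf G_S^{-1}\mathbf 1}.$$
Let $\mathcal X_S=\{\mathbf x:\mathbf 1^\top\mathbf x=1,\ x_r=0\text{ for }r\notin S\}$, where negative entries are allowed. Let $\mathcal F_S$ be the set of BP-free prices with active set $S$.

**Theorem 1 (Necessary and Sufficient Conditions for BP-Free Pricing).** *Assume B1 and B2, and let $\mathbf x=\mathbf x(\boldsymbol\Pi)$ have active set $S$.*

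*(a) Type T-T BP is absent if and only if $\mathbf A_S(2\mathbf u-\mathbf N\mathbf b_S-\mathbf x_S)\ge\mathbf 0$. In a parallel system this reads*
$$\alpha_rx_r\,W(S)\le2\quad\text{for all }r\in S.\tag{3}$$

*(b) Type T-P BP is absent if and only if $\lambda_{i_r}$ is the same for all $r\in S$. Equivalently, $\mathbf x$ minimizes $\Phi_\mathrm P$ over $\mathcal X_S$.*

*(c) The set $\mathcal F_S$ is described by weak and strict linear inequalities that can be computed in polynomial time.*

*Proof sketch.* Part (a) restates a formula of [1]. For (b), a positively weighted sum of the derivatives $\partial\Phi_\mathrm P/\partial\alpha_\ell$ over used links vanishes. They are therefore all nonnegative only if they are all zero. For (c), all minimizers over $\mathcal X_S$ share one dispatch.

Part (c) strengthens [1, Theorem 4] under B2: the union over all line congestion patterns is still convex.

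**Corollary 1 (Easy Prices).** *Every admissible flow is induced by a nonnegative price. Moreover:*

*(a) A price with one active route is BP-free.*

*(b) A price whose flow minimizes $\Phi_\mathrm T$ over admissible flows has no type T-T BP.*

*(c) A price whose flow minimizes $\Phi_\mathrm P$ over admissible flows has no type T-P BP.*

With uncapped prices, either paradox alone is thus removed by one convex program. Both are removed by pricing out all routes but one.

### B. Algorithms

**Theorem 2 (Enumeration of Active Sets).** *Assume B1 and B2.*

*(a) MITIGATION is in NP and can be decided in time $2^{n_\mathrm R}\,\mathrm{poly}$.*

*(b) Every factor $\varrho\ge2$ can be achieved in time $\big(1+\sum_{j>\varrho}\binom{n_\mathrm R}{j}\big)\,\mathrm{poly}$. The best single route achieves factor $n_\mathrm R$.*

*Proof sketch.* Each $\mathcal F_S$ is searched by convex quadratic programming. The best single route costs at most $|S|$ times as much as any flow supported on $S$. Part (b) can therefore skip all sets with $|S|\le\varrho$.

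For large $n_\mathrm R$, part (b) gives factor $n_\mathrm R-c$ in polynomial time for each constant $c$. It gives factor $\gamma n_\mathrm R$ in time $2^{h(\gamma)n_\mathrm R}\,\mathrm{poly}$.

## V. Limits of Mitigation

We treat the three congestion regimes of [1] in turn.

### A. Uncongested Power Network Case

If the grid is never congested and prices are uncapped, Corollary 1(b) gives an optimal BP-free price. Route-specific price bounds remove this tractability.

**Proposition 2 (Hardness with One Bus).** *MITIGATION is NP-complete for parallel systems with one bus and $\mathcal P=\{0\}\times[1,3/2]^{n_\mathrm R-1}$.*

### B. Fully Congested Radial Power Network Case

Theorem 2 of [1] gives closed-form BP tests, under LMP-based pricing, for fully congested radial grids whose active routes share neither links nor buses. Such a system may have a single congestion pattern. Static pricing is hard even then, with or without price caps.

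**Theorem 3 (Hardness, Fully Congested Radial Case).** *Consider parallel systems with $1/\alpha_r\in[0.99,1.01]$ on a star grid, where each route has its own leaf and every line is congested at every admissible flow.*

*(a) MITIGATION with $\mathcal P=[0,1/7]^{n_\mathrm R}$ is NP-complete.*

*(b) Achieving factor $n_\mathrm R/12$ is NP-hard.*

*Proof sketch.* The generators have very different curvatures. Equal LMPs then nearly fix the flow on every active route but one, which absorbs the remainder. Condition (3) forces either very few active routes or an exact solution of a Subset Sum instance.

### C. General Networks

Loops allow a grid to impose arbitrary linear constraints on the flow. They also allow one constraint to be much more expensive to violate than the others.

**Lemma 1 (Realizing Linear Constraints by a Grid).** *Let $\mathbf z_0,\dots,\mathbf z_m\in[-1,1]^{n_\mathrm R}$, $\tau,\eta\in(0,1]$ and $q\ge1$. Put*
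$$n_\mathrm P=n_\mathrm R+m+2,\qquad\Gamma=3(n_\mathrm R+1),\qquad\Delta=\frac{q\tau^2}{32\,\Gamma^2n_\mathrm P}.$$
*One can construct in polynomial time a grid with $n_\mathrm P$ buses and $\mathbf Q=\mathrm{diag}(1,q,\dots,q)$ such that, for all $\mathbf x$ with $\mathbf 1^\top\mathbf x=1$:*

*(a) $\Phi_\mathrm P(\mathbf x)\ge\frac12$. For admissible $\mathbf x$, equality holds if and only if $\mathbf z_j^\top\mathbf x\le0$ for all $j$.*

*(b) If $\mathbf x$ is admissible and $\mathbf z_0^\top\mathbf x\ge\tau$, then $\Phi_\mathrm P(\mathbf x)\ge\frac12+\Delta$.*

*(c) If $\mathbf z_0^\top\mathbf x=0$ and $\|\mathbf x\|_\infty\le2/\eta$, then $\Phi_\mathrm P(\mathbf x)<\frac12+\Delta$.*

A *hitting set* of $C_1,\dots,C_m\subseteq[n]$ is a subset of $[n]$ that meets every $C_j$.

**Lemma 2 (Hitting Sets as BP-Free Prices).** *Let $C_1,\dots,C_m\subseteq[n]$, an integer $2\le k\le n$, and $M,q\ge1$ be given. One can construct in polynomial time a parallel system with routes $0,\dots,n$, $\boldsymbol\alpha=(M,1,\dots,1)$ and a grid from Lemma 1 such that:*

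*(a) If a hitting set of size at most $k$ exists, some BP-free price in $[0,\,2/(k+1/M)]^{n_\mathrm R}$ has $k+1$ active routes, $\Phi_\mathrm T=1/k$ and $\Phi_\mathrm P=1/2$.*

*(b) Otherwise, every BP-free price has exactly one active route.*

This yields our main result.

**Theorem 4 (Tight Lower Bounds, General Networks).** *The following hold already for identical parallel roads and $\mathbf Q=\mathbf I$. Fix $\varepsilon\in(0,1)$.*

*(a) It is strongly NP-complete to decide whether some BP-free price has at least two active routes. The same holds for MITIGATION with $\mathcal P=[0,2/3]^{n_\mathrm R}$. Under SETH, neither problem can be decided in time $2^{(1-\varepsilon)n_\mathrm R}\,\mathrm{poly}$.*

*(b) Achieving factor $n_\mathrm R-n_\mathrm R^{\varepsilon}$ is NP-hard.*

*(c) Under SETH, for each $\gamma\in(0,1)$, factor $\gamma n_\mathrm R$ cannot be achieved in time $2^{(h(\gamma)-\varepsilon)n_\mathrm R}\,\mathrm{poly}$.*

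*Parts (b) and (c) hold even if the guarantee is required only for large $n_\mathrm R$.*

Parts (a) and (c) match the exponents in Theorem 2. Part (b) shows that, unless P = NP, pricing out every route but the best one is optimal among polynomial algorithms, up to a factor $1+o(1)$. For the coupled cost, even such a guarantee is unavailable.

**Corollary 2 (Coupled Cost).** *Fix a positive integer $c$. For parallel systems, it is NP-hard to distinguish whether some BP-free price has $\Phi_\mathrm C\le1$ or every BP-free price has $\Phi_\mathrm C\ge2^{n_\mathrm R^c}$.*

**Remark 2 (Scope).** Proposition 2 and Theorem 3 give only weak NP-hardness. As in [1], generation in (1) has no sign constraint, and our grids use this freedom. Adding a large base load $\mathbf d_0$ and replacing $\boldsymbol\mu$ by $\boldsymbol\mu-\mathbf Q\mathbf d_0$ makes generation positive at all admissible flows. This changes $\Phi_\mathrm P$ by a constant, so it preserves all hardness results except Corollary 2.

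## VI. Conclusion

The search for paradox-free static prices in [1] can be shortened: under B1 and B2, line congestion patterns need not be enumerated. Under SETH, the remaining enumeration of active routes has the optimal exponent, both for exact mitigation and for every approximation factor $\gamma n_\mathrm R$. These are worst-case statements and are consistent with the early termination observed in [1]. We leave open whether radial grids admit a pseudo-polynomial algorithm, and what changes when small paradoxes are tolerated.

## Appendices

We use two published facts. Rational convex quadratic programs with linear constraints can be solved exactly in polynomial time [14]. Partition, Subset Sum and Hitting Set are NP-complete [15].

### A. Proofs for Sections III and IV

**Proof of Theorem 1.** Write $C(\mathbf g)$ for the objective of (1). Then $\Phi_\mathrm P(\mathbf x)$ is the minimum of $C(\mathbf p+\mathbf d(\mathbf x))$ over $\mathbf p$ in a fixed polyhedron containing $\mathbf 0$. It is therefore finite and convex. Fixing an optimal $\mathbf p$ at $\mathbf x$ gives a smooth upper bound that touches $\Phi_\mathrm P$ at $\mathbf x$. Hence $\Phi_\mathrm P$ is differentiable, with gradient $\pi_r=\rho\lambda_{i_r}$.

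The matrix $\mathbf N$ is symmetric. By Cauchy–Schwarz it is positive semidefinite with kernel $\mathrm{span}(\mathbf 1)$. Also $\mathbf N\mathbf G_S\mathbf x_S=\mathbf x_S-\mathbf u$.

Let $\mathbf a_\ell^\top$ be row $\ell$ of $\mathbf A_S$, and let $y_\ell=\mathbf a_\ell^\top\mathbf x_S$. Note that $\partial\mathbf G_S/\partial\alpha_\ell=\mathbf a_\ell\mathbf a_\ell^\top$. Multiplying the equalities in (2), and their derivatives, by $\mathbf N$ gives
$$\mathbf x_S=\mathbf u-\mathbf N(\mathbf b_S+\boldsymbol\Pi_S),\qquad\frac{\partial\mathbf x_S}{\partial\alpha_\ell}=-y_\ell\mathbf N\mathbf a_\ell.\tag{4}$$
As in [1], it follows that
$$\frac{\partial\Phi_\mathrm T}{\partial\alpha_\ell}=y_\ell^2-y_\ell\,\mathbf a_\ell^\top\mathbf N(2\mathbf G_S\mathbf x_S+\mathbf b_S)=y_\ell\,\mathbf a_\ell^\top(2\mathbf u-\mathbf N\mathbf b_S-\mathbf x_S),$$
$$\frac{\partial\Phi_\mathrm P}{\partial\alpha_\ell}=-y_\ell\,\mathbf a_\ell^\top\mathbf N\boldsymbol\pi_S .$$

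(a) We have $y_\ell>0$ unless $\mathbf a_\ell=\mathbf 0$, which gives the first claim. In a parallel system, $\mathbf b=\mathbf 0$ and $u_r=1/(\alpha_rW(S))$, which gives (3).

(b) Type T-P BP is absent if and only if $\mathbf A_S\mathbf N\boldsymbol\pi_S\le\mathbf 0$. By B2,
$$\boldsymbol\omega^\top\mathbf A_S\mathbf N\boldsymbol\pi_S=\mathbf 1^\top\mathbf N\boldsymbol\pi_S=0.$$
Since $\boldsymbol\omega>\mathbf 0$, the inequality is equivalent to $\mathbf A_S\mathbf N\boldsymbol\pi_S=\mathbf 0$. By full column rank this means $\mathbf N\boldsymbol\pi_S=\mathbf 0$, that is, $\boldsymbol\pi_S$ is constant. This is the optimality condition for the convex function $\Phi_\mathrm P$ on $\mathcal X_S$.

(c) Minimize $C(\mathbf g)$ jointly over $\mathbf x\in\mathcal X_S$ and $\mathbf g$ feasible in (1). This is a convex quadratic program. The attainable $\mathbf g$ form a polyhedron and $\mathbf Q\succ0$, so the optimal dispatch $\mathbf g^S$ exists and is unique. Thus $\mathbf x\in\mathcal X_S$ minimizes $\Phi_\mathrm P$ over $\mathcal X_S$ if and only if
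$$\mathbf H(\mathbf g^S-\mathbf d(\mathbf x))\le\bar{\mathbf f}.\tag{5}$$
Substitute the affine expression (4) for $\mathbf x_S$, with zeros outside $S$. Then $\mathcal F_S$ is defined by $\mathbf x_S>\mathbf 0$, the inequalities (2) for $r\notin S$, the inequalities in (a), and (5). ∎

**Proof of Proposition 1.** Let $k=\lfloor(n_\mathrm R-1)/2\rfloor\ge2$. For each $k$-element set $L\subseteq\{2,\dots,n_\mathrm R\}$, let $\mathbf x^L$ put $2/(k+1)$ on route 1 and split the rest equally over $L$. The price $\mathbf 1-\mathbf x^L$ induces $\mathbf x^L$ and is BP-free by Theorem 1.

For $L\ne L'$, the midpoint of the two prices induces $(\mathbf x^L+\mathbf x^{L'})/2$. This flow has at least $k+2$ active routes and still has $x_1=2/(k+1)$, so it violates (3). A convex set of BP-free prices therefore contains at most one of these prices. There are $\binom{n_\mathrm R-1}{k}\ge2^{n_\mathrm R-1}/n_\mathrm R$ of them. ∎

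**Proof of Corollary 1.** The price $\nu\mathbf 1-\mathbf G\mathbf x-\mathbf b$ induces $\mathbf x$ and is nonnegative for large $\nu$.

In (a), $\mathbf N=0$ and $\mathbf u=\mathbf x_S=1$. In (b), the vector $2\mathbf G_S\mathbf x_S+\mathbf b_S$ is constant. Multiplying it by $\mathbf N$ gives $2\mathbf u-\mathbf N\mathbf b_S-\mathbf x_S=\mathbf x_S\ge\mathbf 0$. In (c), $\boldsymbol\pi_S$ is constant. Theorem 1 applies in each case. ∎

**Proof of Theorem 2.** (a) It suffices to treat a given $S$ in polynomial time, since $S$ then serves as an NP certificate. Linear programming decides whether $\mathcal F_S\cap\mathcal P$ is nonempty, by maximizing a common slack in the strict inequalities. If it is nonempty, relaxing those inequalities gives its closure.

By (4), the revenue is the concave quadratic
$$\boldsymbol\Pi_S^\top(\mathbf u-\mathbf N\mathbf b_S)-\boldsymbol\Pi_S^\top\mathbf N\boldsymbol\Pi_S .$$
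Compute its supremum over the closure. Accept if it exceeds $\theta$, and reject if it is below $\theta$. If it equals $\theta$, the maximizers form a polyhedron, obtained by fixing $\mathbf N\boldsymbol\Pi_S$ and the linear term at their values at one maximizer. One more linear program tests the strict inequalities on this polyhedron.

(b) The entries of $\mathbf G$ and $\mathbf b$ are nonnegative. Hence an admissible $\mathbf x$ with support $S$ satisfies
$$\Phi_\mathrm T(\mathbf x)\ge\sum_{r\in S}x_r^2\,\Phi_\mathrm T(\mathbf e_r)\ge\frac1{|S|}\min_r\Phi_\mathrm T(\mathbf e_r).$$
By Corollary 1(a), the best single route is BP-free. It is within factor $\varrho$ of every flow with $|S|\le\varrho$, and within factor $n_\mathrm R$ of every flow.

For each $S$ with $|S|>\varrho$, find a nonnegative $\boldsymbol\Pi^\circ\in\mathcal F_S$ if one exists, and let $V^\circ$ be its travel cost. Find a minimizer $\bar{\boldsymbol\Pi}$ of the convex travel cost over the closure of $\mathcal F_S\cap\mathbb R_+^{n_\mathrm R}$, with value $V>0$. For $t=V/V^\circ\in(0,1]$, the price $(1-t)\bar{\boldsymbol\Pi}+t\boldsymbol\Pi^\circ$ lies in $\mathcal F_S$ and has cost at most $2V$. Return the best candidate found. ∎

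### B. Proofs for Sections V-A and V-B

Membership in NP follows from Theorem 2.

**Proof of Proposition 2.** Scale a Partition instance to positive numbers $w_1,\dots,w_n$ with sum 2. Use routes $0,\dots,n$ with $\alpha_0=3$ and $\alpha_r=1/w_r$.

Route 0 has price zero, so it is active and has the largest travel cost, $\nu$. Put $L=S\setminus\{0\}$. Summing the flows gives $\nu W(S)=1+\sum_{r\in L}w_r\Pi_r$. By (3), a price is BP-free if and only if
$$\sum_{r\in L}w_r\Pi_r\le1.$$

Suppose this holds. Since $\Pi_r\ge1$, we get $w(L)\le1$. Some route is therefore unused, so $\nu\le3/2$. Then
$$1=\nu/3+\sum_{r\in L}w_r(\nu-\Pi_r)\le\tfrac12+\tfrac12w(L),$$
and hence $w(L)=1$.

Conversely, suppose $w(L)=1$. Set $\Pi_r=1$ on $L$ and $\Pi_r=3/2$ on $[n]\setminus L$. Then $\nu=3/2$, $S=L\cup\{0\}$, and the price is BP-free. ∎

**Proof of Theorem 3.** Take a Subset Sum instance with nonnegative integers $v_1,\dots,v_n$, where $n\ge4$, and integer target $T\ge1$. Put $v_j=0$ for $n<j\le4n$, and define
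$$\delta=\Big(100\sum_{j=1}^{4n}|3nv_j-T|\Big)^{-1},\qquad\eta=\frac{\delta}{100n^3},\qquad\zeta=10n^2\eta=\frac{\delta}{10n}.$$

*Roads.* There are $n_\mathrm R=5n$ routes, each with a nominal flow $w_r$.

- A *heavy* route $r\in[n]$ has $\alpha_r=1$ and $w_r=1/(2n)$.
- A *light* route $r=n+j$ has $1/\alpha_r=1+\delta(3nv_j-T)$ and $w_r=1/(6n\alpha_r)$.

Every $W(S)$ is an integer multiple of $\delta$ and lies within $0.01$ of $|S|$. A set $L$ of light routes therefore has $W(L)=3n$ if and only if $|L|=3n$ and its numbers $v_j$ sum to $T$. Because of the $3n$ added zeros, such an $L$ exists exactly when the instance is solvable.

*Grid.* The hub has $Q=1$ and $\mu=0$. Leaf $r$ serves route $r$ and has $Q_r=\eta^{-r}$, $\mu_r=\Lambda\triangleq2+\eta^{-5n}$, and line limit $w_r$.

Let $\mathbf x$ be admissible and let every leaf import $w_r$. The hub's marginal cost is then $\sum_rw_r<2$, while
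$$\lambda_r=\Lambda+\eta^{-r}(x_r-w_r)\ge2.\tag{6}$$
This dispatch satisfies the KKT conditions. Hence all lines are congested, and (6) gives the LMPs.

*Solvable instances.* Let $S$ consist of the heavy routes and a light set $L$ with $W(L)=3n$. Put $x_r=w_r$ on $S$ and $x_r=0$ elsewhere. This flow is admissible, and all active LMPs equal $\Lambda$. Since $W(S)=4n$ and $\alpha_rx_r\le1/(2n)$, condition (3) holds. The price $\Pi_r=1/(2n)-\alpha_rx_r$ induces $\mathbf x$, is BP-free, and lies in $[0,1/7]^{n_\mathrm R}$. Its travel cost is $1/(3n)$.

*Unsolvable instances.* Let a BP-free price have active set $S$, and write $W=W(S)$. We claim that $W<7$.

Let $i=\min S$. By Theorem 1(b) and (6), $x_r-w_r=\eta^{r-i}(x_i-w_i)$ for $r\in S$. Hence
$$|x_r-w_r|\le\eta\ \ \text{for }r\in S\setminus\{i\},\qquad x_i\ge w_i+1-w(S)-5n\eta.\tag{7}$$

Suppose first that $S$ has no heavy route. Then (7) gives
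$$x_i\ge1-\frac{4n+0.01}{6n}-5n\eta>0.3.$$
By (3), $W\le2.02/0.3<7$.

Suppose next that $S$ has $j\ge1$ heavy routes, so that $i$ is heavy. Put $D=2n(1-w(S))$. Since $2n\,w(S)=j+(W-j)/3$, we have
$$3D=(4n-W)+2(n-j).\tag{8}$$
By (7), $2nx_i\ge1+D-\zeta$. So (3) gives
$$(1+D-\zeta)W\le4n.\tag{9}$$

Some heavy route carries at least $(1-\zeta)/(2n)$. For $j\ge2$ this follows from the first part of (7). For $j=1$ we have $W\le4n+1.01$, so $D>0$ by (8), and route $i$ qualifies. Applying (3) to this route gives $W\le4n+\zeta W$. As $W\le5n+0.01$, we have $\zeta W<\delta$. Therefore $E\triangleq4n-W$ is a nonnegative multiple of $\delta$, and $D\ge0$.

If $W\ge6$, then (8) and (9) give
$$E+4(n-j)=6D-E\le DW-E\le\zeta W<\delta.$$
This forces $E=0$ and $j=n$. The light routes of $S$ then solve the instance, a contradiction. The claim follows.

By Cauchy–Schwarz, $\Phi_\mathrm T\ge1/W>1/7$. On a solvable instance, factor $n_\mathrm R/12$ would give cost at most $5/36<1/7$. This proves (b).

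For (a), $W<7$ implies that some route is unused. If prices are nonnegative, that route's price is at least $\nu\ge\max_r\alpha_rx_r\ge1/W>1/7$. So no BP-free price lies in $\mathcal P$. ∎

### C. Proofs for Section V-C

**Proof of Lemma 1.**

*Buses.* There is a source bus $s$, one charger bus for each route $r$, and relay buses $t_0,\dots,t_m$. Call the source and charger buses *terminals*. The source has $Q_s=1$ and $\mu_s=0$. Every other bus has $Q_i=q$ and $\mu_i=1$. When $\mathbf 1^\top\mathbf g=1$, the generation cost equals
$$\tfrac12+\tfrac12(g_s-1)^2+\tfrac q2\sum_{i\ne s}g_i^2.\tag{10}$$

*Lines.* Put $\delta_0=1$, and put $\delta_j=\delta\triangleq\eta\tau/(100n_\mathrm P^3)$ for $j\ge1$. Let
$$\sigma_j=4n_\mathrm R-\sum_r(2+z_{jr})\in[n_\mathrm R,3n_\mathrm R].$$
Join $t_j$ to each charger bus $r$ with susceptance $B_{jr}=\delta_j(2+z_{jr})$, and to $s$ with susceptance $B_{js}=\delta_j\sigma_j$. These sum to $4n_\mathrm R\delta_j$. Join every two terminals $i\ne i'$ with susceptance
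$$3-\sum_{j=0}^m\frac{B_{ji}B_{ji'}}{4n_\mathrm R\delta_j}.\tag{11}$$
This is positive, because the $j$-th summand is at most $9\delta_j/4$ and $\sum_j\delta_j\le1.01$.

*Flows under the dispatch $\mathbf g=\mathbf e_s$.* The relays inject nothing, so each relay's voltage angle is the susceptance-weighted average of its neighbors' angles. Eliminating relay $t_j$ adds the $j$-th summand of (11) to the susceptance between $i$ and $i'$. The reduced grid is therefore the complete graph on the $n_\mathrm R+1$ terminals, with all susceptances equal to 3. Its power flow equations are solved by the angles
$$\varphi_s=1/\Gamma,\qquad\varphi_r=-x_r/\Gamma.$$
Put $\kappa_j=\delta_j\sigma_j/(4n_\mathrm R\Gamma)$. The flow from $s$ to $t_j$ is
$$\kappa_j\sum_r(2+z_{jr})(1+x_r)=\bar f_j+\kappa_j\,\mathbf z_j^\top\mathbf x,\qquad\bar f_j\triangleq\kappa_j(4n_\mathrm R-\sigma_j+2)>0.\tag{12}$$

*Limits.* Line $(s,t_j)$ has limit $\bar f_j$ in both directions. All other lines have limit $4/\eta$ in both directions. Those lines have susceptance at most 3. Their limits are therefore respected whenever all angles lie in $J=[-2/(\eta\Gamma),\,2/(\eta\Gamma)]$. The angles above lie in $J$ if $\|\mathbf x\|_\infty\le2/\eta$.

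(a) By (10), $\Phi_\mathrm P\ge\frac12$, with equality exactly when $\mathbf e_s$ is feasible. For admissible $\mathbf x$, the flows (12) are positive. So $\mathbf e_s$ is feasible exactly when $\mathbf z_j^\top\mathbf x\le0$ for all $j$.

(b) Under $\mathbf e_s$, line $(s,t_0)$ is overloaded by at least $\kappa_0\tau\ge\tau/(4\Gamma)$. Every feasible dispatch has the form $\mathbf e_s+\sum_{i\ne s}g_i(\mathbf e_i-\mathbf e_s)$. The DC flow of a unit transfer is acyclic, so it carries at most one unit on any line. Hence $\sum_{i\ne s}|g_i|\ge\tau/(4\Gamma)$. Cauchy–Schwarz and (10) give $\Phi_\mathrm P\ge\frac12+\Delta$.

(c) Start from the angles under $\mathbf e_s$, and reset the angle of each $t_j$ with $j\ge1$ to $\varphi_s$. The lines $(s,t_j)$ with $j\ge1$ now carry no flow. Line $(s,t_0)$ still carries exactly $\bar f_0$, and all angles remain in $J$. The new injections therefore define a feasible dispatch $\mathbf g$.

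Each reset changes one angle by at most $3/(\eta\Gamma)$. It changes the injections, in $\ell_1$ norm, by at most $8n_\mathrm R\delta$ times that amount. Thus
$$\|\mathbf g-\mathbf e_s\|_2\le\|\mathbf g-\mathbf e_s\|_1\le\frac{24\,m\,n_\mathrm R\,\delta}{\eta\Gamma}\le\frac{24\,\tau}{100\,n_\mathrm P\Gamma}<\frac{\tau}{4\Gamma\sqrt{n_\mathrm P}}.$$
Since $q\ge1$, (10) gives $\Phi_\mathrm P\le\frac12+\frac q2\|\mathbf g-\mathbf e_s\|_2^2<\frac12+\Delta$. ∎

**Proof of Lemma 2.** Define
$$\tau_j=\frac{2}{Mj+1},\qquad\tau=\tau_{k+1},\qquad\eta=\frac{\tau_k-\tau_{k+1}}{n}.$$
If route 0 and $j$ other routes are active, condition (3) for route 0 reads $x_0\le\tau_j$.

Apply Lemma 1 with the following entries, for $r\in[n]$ and $j\in[m]$:
$$z_{00}=\tau-1,\qquad z_{0r}=\tau+\eta r,\qquad z_{j0}=0,\qquad z_{jr}=\tfrac1n-\mathbb 1\{r\in C_j\}.$$
All entries lie in $[-1,1]$. When $\mathbf 1^\top\mathbf x=1$,
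$$\mathbf z_0^\top\mathbf x=\tau-x_0+\eta\sum_{r\ge1}r\,x_r,\qquad\mathbf z_j^\top\mathbf x=\frac{1-x_0}{n}-\sum_{r\in C_j}x_r.\tag{13}$$

(a) Extend the hitting set to a set $L$ of size exactly $k$. Put $x_0=\tau_k<1$, put $x_r=(1-\tau_k)/k$ on $L$, and put $x_r=0$ elsewhere. By (13),
$$\mathbf z_0^\top\mathbf x\le\tau-\tau_k+\eta n=0,\qquad\mathbf z_j^\top\mathbf x\le(1-\tau_k)\left(\tfrac1n-\tfrac1k\right)\le0.$$
By Lemma 1(a), $\Phi_\mathrm P(\mathbf x)=\frac12$ is minimal. So type T-P BP is absent.

We have $W(S)=k+1/M$. Condition (3) holds with equality for route 0. It holds for $r\in L$ because $x_rW(S)\le(k+1)/k\le2$. The price $\Pi_r=2/W(S)-\alpha_rx_r$ therefore lies in the stated box, induces $\mathbf x$, and is BP-free. Finally,
$$\Phi_\mathrm T=M\tau_k^2+\frac{(1-\tau_k)^2}{k}=\frac{4Mk+(Mk-1)^2}{k(Mk+1)^2}=\frac1k.$$

(b) Suppose a BP-free price has $|S|\ge2$. By Theorem 1(b), its flow $\mathbf x$ minimizes $\Phi_\mathrm P$ over $\mathcal X_S$.

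*Case $0\notin S$.* By (13), $\tau\le\mathbf z_0^\top\mathbf x\le\tau_k<1$. Choose distinct $r,r'\in S$ and put
$$\mathbf x'=\mathbf x-\frac{\mathbf z_0^\top\mathbf x}{\eta(r-r')}\,(\mathbf e_r-\mathbf e_{r'})\in\mathcal X_S.$$
Then $\mathbf z_0^\top\mathbf x'=0$ and $\|\mathbf x'\|_\infty\le1+1/\eta\le2/\eta$. Lemma 1(b) and (c) give $\Phi_\mathrm P(\mathbf x')<\Phi_\mathrm P(\mathbf x)$, a contradiction.

*Case $0\in S$.* The flow $\mathbf e_0$ lies in $\mathcal X_S$ and has $\Phi_\mathrm P=\frac12$. Hence $\Phi_\mathrm P(\mathbf x)=\frac12$, and $\mathbf z_j^\top\mathbf x\le0$ for all $j$.

Since $x_0<1$, the second formula in (13) shows that $S\setminus\{0\}$ is a hitting set. The first shows that $x_0>\tau_{k+1}$. Condition (3) gives $x_0\le\tau_{|S|-1}$, so $|S|-1\le k$. This contradicts the assumption of (b). ∎

The next lemma uses the block encoding of [12], with an arbitrary density of chosen elements.

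**Lemma 3 (Hitting Sets of Given Density).** *Fix a rational $\gamma\in[1/2,1)$ and $0<\varepsilon<h_2(\gamma)$. Under SETH, no algorithm running in time $2^{(h_2(\gamma)-\varepsilon)n}\,\mathrm{poly}$ decides, for $\gamma n$ integral, whether a set system on $n$ elements has a hitting set of size at most $\gamma n$.*

*Proof.* By Stirling's formula, there is a constant $p$ such that $a=(1-\gamma)p$ is a positive integer and
$$t\triangleq\Big\lfloor\log_2\binom pa\Big\rfloor\ge\big(h_2(\gamma)-\varepsilon/2\big)p.$$
Take a $d$-CNF formula on $v$ variables, padded so that $t$ divides $v$. Split the variables into groups of size $t$. Give each group a block of $p$ elements, so that $n=pv/t$. Encode the assignments of a group by distinct $a$-element subsets of its block, called *codes*.

The set system consists of:

1. all $(a+1)$-element subsets of each block;
2. all $a$-element subsets of each block that are not codes;
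3. for each clause, and each assignment to the groups it touches that falsifies it, the union of the corresponding codes.

For fixed $d$, there are polynomially many sets.

A set is a hitting set exactly when its complement contains none of these sets. Family 1 restricts the complement to at most $a$ elements per block. The size bound $\gamma n$ then forces exactly $a$ per block. Families 2 and 3 say precisely that these subsets encode a satisfying assignment.

The assumed algorithm would thus decide $d$-SAT in time $2^{cv}\,\mathrm{poly}$, where $c=(h_2(\gamma)-\varepsilon)/(h_2(\gamma)-\varepsilon/2)<1$ does not depend on $d$. This contradicts SETH. ∎

**Proof of Theorem 4.** Use Lemma 2 with $M=q=1$. Then the roads are identical, $\mathbf Q=\mathbf I$, and $n_\mathrm R=n+1$. The numbers $\tau$, $\eta$ and $z_{jr}$ have the common denominator $n(k+1)(k+2)$. All susceptances and limits therefore have numerators and denominators polynomial in $n+m$.

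There are two possibilities:

- If a hitting set of size at most $k$ exists, some BP-free price in $[0,2/3]^{n_\mathrm R}$ has several active routes and $\Phi_\mathrm T=1/k$.
- Otherwise, every BP-free price has one active route and $\Phi_\mathrm T=1$. By (2), each unused route is priced at least 1 above the active one, so the price is not in $[0,2/3]^{n_\mathrm R}$.

(a) This gives strong NP-hardness of both problems. Both are in NP, with the active set as certificate. Lemma 3 with $\gamma=1/2$ gives the SETH bound.

(b) Any factor below $k$ distinguishes the two possibilities. Given a Hitting Set instance on $n_0$ elements, add $N=(n_0+2)^{\lceil1/\varepsilon\rceil}$ new elements. Add a singleton set for each, and increase the budget by $N$. The answer is unchanged. Now $n_\mathrm R=n_0+N+1$ and $k\ge N>n_\mathrm R-n_\mathrm R^\varepsilon$.

(c) We may assume $\varepsilon<h(\gamma)$. Choose a rational $\gamma'$ with $\max(\gamma,1/2)<\gamma'<1$ and $h_2(\gamma')>h(\gamma)-\varepsilon/2$. For large $n$, we have $k=\gamma'n>\gamma n_\mathrm R$. The assumed algorithm would therefore decide the instances of Lemma 3 with density $\gamma'$ in time $2^{(h_2(\gamma')-\varepsilon/2)n}\,\mathrm{poly}$. This contradicts SETH. ∎

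**Proof of Corollary 2.** Use Lemma 2 with $M=2^{n_\mathrm R^c}$ and $q=32\Gamma^2n_\mathrm PM/\tau^2$, so that $\Delta=M$. All numbers have polynomial length.

If a hitting set of size at most $k$ exists, some BP-free price has $\Phi_\mathrm C=1/k+1/2\le1$. Otherwise, every BP-free price induces some $\mathbf e_r$. For $r=0$ we have $\Phi_\mathrm T=M$. For $r\ge1$, Lemma 1(b) gives $\Phi_\mathrm P\ge M$. Both costs are nonnegative, so $\Phi_\mathrm C\ge M$ in either case. ∎
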